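# On the number of extra facilities needed to round the k-median relaxation without loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas, Teo and Vohra used dependent rounding to prove that the natural linear relaxation of the $k$-median problem is exact on a cycle. We determine how far this result extends. For a connected graph $G$, let $\xi(G)$ be the least $s$ such that $k+s$ facilities attain the value of the relaxation with $k$ facilities, for every $k$, every subdivision of $G$, and all nonnegative lengths and demands. We show that, unless $G$ is a path or a cycle, $\xi(G)$ is within an absolute constant factor of the feedback vertex number of $G$ plus its pathwidth. On a tree of pathwidth $p$, $p$ extra facilities suffice, and for every $p\ge1$ we construct such a tree on which $p-1$ do not. As a function of $k$, the worst case over the subdivisions of any family of connected graphs is $0$, $\Theta(1)$, $\Theta(\log k)$, $\Theta(k)$ or infinite. It is $\Theta(\log k)$ for trees and $\Theta(k)$ for planar graphs.

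*Keywords:* Linear programming; Randomized rounding; $k$-median; Integrality gap; Pathwidth

## 1. Introduction

Dependent randomized rounding was used by Bertsimas, Teo and Vohra [2] to prove that several linear relaxations are exact. One of them is the relaxation of the $k$-median problem on a cycle. An instance of this problem consists of a connected graph $G=(V,E)$, nonnegative edge lengths, nonnegative demands $w_j$ and a positive integer $k$. With $d$ denoting shortest-path distance, a set $S\subseteq V$ of facilities has $\mathrm{cost}(S)=\sum_j w_jd(j,S)$. Let $Z_{\rm IP}(k)$ be the least cost of at most $k$ facilities, and let $Z_{\rm LP}(k)$ be the value of

$$
\begin{aligned}
\text{minimize}\quad&\sum_{i,j}w_j\,d(i,j)\,x_{ij}\\
\text{subject to}\quad&\sum_i x_{ij}=1\quad\forall j,\qquad \sum_i y_i\le k,\\
&0\le x_{ij}\le y_i\le1\quad\forall i,j.
\end{aligned}
$$

Theorem 4 of [2] states that $Z_{\rm IP}(k)=Z_{\rm LP}(k)$ on a cycle. On a star the ratio of the two values can approach 2, but Li and Svensson [13] point out that one extra facility removes this gap. They ask how $Z_{\rm IP}(k+1)$ compares with $Z_{\rm LP}(k)$ in general. This suggests measuring the failure of exactness in facilities:

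- The *surplus* of an instance is the least integer $s\ge0$ with $Z_{\rm IP}(k+s)\le Z_{\rm LP}(k)$.
- For a connected graph $G$, $\xi(G)$ is the largest surplus of an instance on a subdivision of $G$.

Subdividing lets demand arise anywhere along the edges. Thus the theorem of [2] says that $\xi(K_3)=0$.

Kolen [12] shows that on a tree the relaxation becomes exact if the bound on the number of facilities is replaced by opening costs. De Vries, Posner and Vohra [4] study the $k$-median polytope of a tree. Baïou and Barahona [1] characterize integrality in a different model, where assignments follow the arcs of a digraph and have arbitrary costs. The closest earlier work is that of Mestre [14] on partial covering with totally balanced matrices. He shows that an additive error of $t$ times the largest set cost leaves a multiplicative error exponentially small in $t$, and that this is nearly tight. Our Theorems 2 and 4 are the $k$-median counterparts of his result. To our knowledge, the dependence of the surplus on the graph has not been determined before, even for trees.

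Our objective is to determine it, up to a constant factor, for every graph. Write $\mathrm{fvs}(G)$ for the least number of nodes whose deletion leaves a forest, and $\mathrm{pw}(G)$ for the pathwidth. The main result (Theorem 6) is that every connected graph other than a path or a cycle satisfies

$$\frac{\mathrm{fvs}(G)+\mathrm{pw}(G)}{1600}\le\xi(G)\le\mathrm{fvs}(G)+\mathrm{pw}(G)+2.$$

In Section 2 we obtain the upper bounds by rounding. In particular, the surplus on a tree $T$ is at most $\mathrm{pw}(T)$, and it is also $O(\log k)$. In Section 3 we construct the lower bounds. We show that the bound for trees is attained for every value of the pathwidth. We then prove the main result and classify all families of connected graphs by the growth of the surplus in $k$.

We do not discuss running times, and we have not tried to optimize the constant 1600. We write $y(S)=\sum_{i\in S}y_i$ and $z^+=\max(z,0)$. We use the following description of pathwidth, due to Kinnersley [11]. It is the least $p$ for which the nodes can be ordered so that every initial segment has at most $p$ nodes with a neighbor outside the segment.

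## 2. Dependent rounding and upper bounds

Fix an instance on a connected graph $G$ and a rational optimal solution $(\bar x,\bar y)$ of the relaxation. A *ball* is a set $\Gamma(j,r)=\{i:d(i,j)\le r\}$. We have

$$\sum_i d(i,j)\bar x_{ij}\ge\int_0^\infty\bigl(1-\bar y(\Gamma(j,r))\bigr)^+dr,$$

while a random set $S$ satisfies $E(d(j,S))=\int_0^\infty P(S\cap\Gamma(j,r)=\emptyset)\,dr$. Hence $E(\mathrm{cost}(S))\le Z_{\rm LP}(k)$ whenever

$$P(S\cap\Gamma=\emptyset)\le(1-\bar y(\Gamma))^+\quad\text{for every ball }\Gamma.\tag{1}$$

Throughout this section $F$ is a set of $f$ nodes such that $G-F$ is a forest, and $K=k+f$. We assume $K<|V|$, since otherwise the theorems below are trivial.

### 2.1. Forests

We first meet the bound $K$ in expectation. The following scheme is a rounding form of the integrality property of trees in [12]. Let $L$ be a common denominator of the $\bar y_v$.

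- Root each tree of $G-F$, and place $L\bar y_v$ tokens at each of its nodes $v$.
- In each tree, color the tokens with $1,\dots,L$ in order of nondecreasing distance from the root. Give each token a color whose nearest earlier token is as far from it as possible. A color not yet used in the tree is infinitely far.
- Choose one color uniformly at random. Let $S$ consist of $F$ and all nodes holding a token of that color.

Distances in this scheme are taken in $G-F$.

**Lemma 1.** *The set $S$ satisfies (1), and $E(|S|)\le K$.*

**Proof.** The bound on $E(|S|)$ is immediate. A ball that meets $F$ meets $S$. Any other ball $\Gamma=\Gamma(j,r)$ is also a ball of one tree of $G-F$, and we work in that tree.

Suppose a token at $v\in\Gamma$ is about to be colored. Let $u$ be the lowest common ancestor of $j$ and $v$, and let $r'=r-d(j,u)+d(u,v)$. We claim that an earlier token lies in $\Gamma$ if and only if it is within distance $r'$ of $v$. For a token outside the subtree of $u$ this holds because its paths to $j$ and to $v$ both pass through $u$. A token inside the subtree is within $d(u,v)$ of $u$, by the coloring order. It is therefore within $d(j,v)\le r$ of $j$ and within $2d(u,v)\le r'$ of $v$.

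By the claim, if some color is still missing from $\Gamma$, the new token receives a missing color. So $\Gamma$ ends with $\min(L,L\bar y(\Gamma))$ colors, which gives (1). $\square$

### 2.2. Combining two solutions

Call a set *admissible* if it is nonempty and contains $F$. Consider the lower convex envelope of the points $(|S|,\mathrm{cost}(S))$ for admissible $S$. It is nonincreasing, since it is nonnegative and vanishes at $|V|$. By Lemma 1, its value $Z$ at $K$ is at most $Z_{\rm LP}(k)$. Taking the segment of the envelope immediately to the right of $K$, we obtain $\lambda\ge0$ and admissible sets $A,B$ with $|A|\le K<|B|$ such that

$$\mathrm{cost}(S)+\lambda(|S|-K)\ge Z\quad\text{for all admissible }S,\tag{2}$$

with equality for $A$ and $B$. This is a bi-point solution in the sense of Jain and Vazirani [10]. Note that $\mathrm{cost}(B)\le Z$.

For each node $v$ fix a nearest node $\pi(v)$ of $A\cup B$, with $\pi(v)=v$ if $v\in A\cup B$. For $W,X\subseteq V\setminus F$, say that $X$ *guards* $W$ if every edge of $G-F$ leaving $W$ has an end in $X$. Put

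$$S_W=(B\cap W)\cup(A\setminus W).$$

**Lemma 2.** *If $X$ guards $W$, then $S=S_W\cup\pi(X)$ satisfies*
$$\mathrm{cost}(S)\le Z+\lambda(K+|X|-|S|).$$

**Proof.** Let $S'=(A\cap W)\cup(B\setminus W)\cup\pi(X)$. Then $S\cup S'=A\cup B$, both sets contain $F$, and $|S|+|S'|\le|A|+|B|+|X|$.

Fix a node $j$, with nearest facilities $a\in A$ and $b\in B$. The smaller of $d(j,S)$ and $d(j,S')$ equals $\min(d(j,a),d(j,b))$. We show that the larger is at most $\max(d(j,a),d(j,b))$. If a shortest path from $j$ to $a$ or to $b$ contains a node $v\in X\cup F$, then $\pi(v)\in S\cap S'$ is within this distance of $j$. Otherwise $a$ and $b$ are both in $W$ or both outside it. In that case one of $S,S'$ contains $a$ and the other contains $b$.

Thus $S$ and $S'$ are admissible, and their total cost is at most $\mathrm{cost}(A)+\mathrm{cost}(B)$. The left sides of (2) for $S$ and $S'$ therefore add up to at most $2Z+\lambda|X|$. The one for $S'$ is at least $Z$. $\square$

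**Theorem 1.** *If $G-F$ is a forest of pathwidth $p$ and $|F|=f$, then $Z_{\rm IP}(k+f+p)\le Z_{\rm LP}(k)$.*

**Proof.** If $|B|\le K+p$, use $B$. Otherwise take an ordering $v_1,v_2,\dots$ of $G-F$ that attains the pathwidth. Let $W_i=\{v_1,\dots,v_i\}$, let $X_i$ be the set of nodes of $W_i$ with a neighbor in $V\setminus(F\cup W_i)$, and let $S_i=S_{W_i}\cup\pi(X_i)$.

The sequence $S_0,S_1,\dots$ starts at $A$ and ends at $B$. Since $X_{i+1}\subseteq X_i\cup\{v_{i+1}\}$, we have $S_{i+1}\subseteq S_i\cup\{\pi(v_{i+1})\}$. So some $S_i$ has exactly $K+p$ nodes. As $|X_i|\le p$, Lemma 2 gives $\mathrm{cost}(S_i)\le Z$. $\square$

### 2.3. Bounds that do not involve pathwidth

The next lemma uses a recursive splitting similar to that of Mestre [14].

**Lemma 3.** *Let the nodes of a forest have weights $\omega_v\in\{-1,0,1\}$. Let $m,t\ge0$ be integers, with $m$ at most the total weight. Then some set $W$, guarded by at most $t$ nodes, has $(1-2^{-t})m\le\omega(W)\le m$.*

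**Proof.** By adding edges we may assume that the forest is a rooted tree. We use induction on $t$. If $t=0$ or $m=0$, take $W=\emptyset$. Otherwise let $u$ be a lowest node whose subtree has weight at least $m$. Split this subtree into pieces, namely $\{u\}$ and the subtrees of the children of $u$. Each piece has weight at most $m$, and $u$ guards every union of pieces.

Add up the pieces in order of nonincreasing weight until the sum first reaches or exceeds $m$. If it equals $m$, we are done. Otherwise let $T$ be the last piece added, $W_0$ the union of the earlier ones, and $m'=m-\omega(W_0)$. There is at least one earlier piece, so $0<m'<\omega(T)\le\omega(W_0)$, and hence $m'<m/2$. Apply the induction hypothesis to $T$, $m'$ and $t-1$. Add the resulting set to $W_0$, and add $u$ to its guards. $\square$

**Theorem 2.** *Let $G-F$ be a forest, $|F|=f$, and let $t\ge1$ be an integer. Then*
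$$Z_{\rm IP}(k+f+2t)\le\frac{Z_{\rm LP}(k)}{1-2^{-t}}.$$
*If $2^t>k+t$, then $Z_{\rm IP}(k+f+2t)\le Z_{\rm LP}(k)$. In particular, the surplus is at most $f+2\lceil\log_2k\rceil+4$.*

**Proof.** Let $D=|B|-K$. If $D\le t$, use $B$. Otherwise give $G-F$ the weights $\omega=\mathbf 1_B-\mathbf 1_A$. The total weight is $|B|-|A|\ge D$, and $|S_W|=|A|+\omega(W)$.

For the first claim let $m=\lfloor(D-t)/(1-2^{-t})\rfloor$. There is a set $W'$, guarded by a set $X$ of at most $t$ nodes, with $D-t\le\omega(W')\le m$. This follows from Lemma 3 and integrality, unless $m$ exceeds the total weight, in which case we take $W'=V\setminus F$ and $X=\emptyset$. Apply Lemma 2 to $W=V\setminus(F\cup W')$. Since $|S_W|=K+D-\omega(W')$, we get $|S|\le K+2t$ and

$$K+|X|-|S|\le m-(D-t)\le\frac{D}{2^t-1}.$$

The claim follows because $\lambda D=Z-\mathrm{cost}(B)\le Z$.

For the second claim apply Lemma 3 with $m=K+t-|A|$. Since $m\le k+t<2^t$, we get $\omega(W)=m$. Hence $K+t\le|S|\le K+2t$, and Lemma 2 gives $\mathrm{cost}(S)\le Z$. The last claim is the case $t=\lceil\log_2k\rceil+2$. $\square$

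The coefficient of $f$ cannot be lowered, as the set-cover instances of Guha and Khuller [7] show. Let $k,r\ge2$. Take $kr$ hubs with no demand. For each set of $r$ hubs, join a client of unit demand to these hubs by unit edges. With $y=1/r$ on the hubs, every client pays 1.

Now let $S$ have at most $kr-r$ nodes, $c$ of them clients. At least $\binom{r+c}{r}\ge\binom{c+2}{2}>2c$ clients have no hub in $S$. So more than $c$ clients pay at least 2, and only $c$ pay less than 1. Therefore

$$\text{the surplus of this instance is at least }(k-1)(r-1).\tag{3}$$

For $r=k$, deleting the $f=k^2$ hubs leaves no edges, and the surplus is at least $(\sqrt f-1)^2$.

## 3. Dual prices and lower bounds

It is convenient to allow examples on disconnected graphs. In these, every component has positive demand and must be served from within, and $Z_{\rm LP}(k)$ is finite.

**Lemma 4.** *Let $H$ be a minor of a connected graph $G$. For every instance on a subdivision of $H$ there is an instance on a subdivision of $G$ with the same $k$ and at least the same surplus.*

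**Proof.** Every subdivision of $H$ is a minor of a subdivision of $G$, so we may assume that the instance is on $H$ itself. Give length 0 to the edges inside the branch sets, and place each demand on one node of its branch set. Keep the lengths of the edges of $H$, and give all other edges length $\Lambda$. This does not increase $Z_{\rm LP}(k)$. If $S'$ is the set of branch sets met by $S$, then $d_G(j,S)\ge\min(\Lambda,d_H(j,S'))$. So an inequality $Z_{\rm IP}(k+s)>Z_{\rm LP}(k)$ persists when $\Lambda$ is large. $\square$

**Remark.** The value of $\xi$ is unchanged if we require unit demands, as in [2]. A strict inequality survives a small perturbation, so we may make all demands positive rationals and then scale them to integers. A node of demand $w$ can then be replaced by $w$ unit-demand nodes at distance 0 along an incident edge.

### 3.1. The basic construction

Let $M$ be a positive integer and $\Delta=3M$. Let $H$ be a loopless multigraph whose nodes have degree $\Delta$ or 1. If $\Delta=3$, we also allow degree 2. We require every edge to have an end of degree $\Delta$.

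Give each edge length 2, and insert a *midpoint* in each edge that is not incident with a leaf. Assign demands $w_j$ and prices $\alpha_j$ as follows.

| Node $j$ | $w_j$ | $\alpha_j$ |
|---|---|---|
| node of $H$ of degree $\Delta$ | $0$ | $0$ |
| node of $H$ of degree 2 | $1/2$ | $1$ |
| leaf | $(\Delta-1)/2$ | $\Delta$ |
| midpoint | $M$ | $M+1$ |

Let $\alpha=\sum_j\alpha_j$, and define the *excess* of a set $S$ of finite cost by

$$\mathrm{ex}(S)=\mathrm{cost}(S)+\Delta|S|-\alpha.$$

Call an edge of $H$ *full* if both its ends are in $S$, and *empty* if neither is. Let $a$ and $b$ be the numbers of full and empty edges, and let $c$ be the number of midpoints in $S$.

**Lemma 5.**

(i) *If $\Delta=3$, then $a+b+c\le12\,\mathrm{ex}(S)$.*

(ii) *If $\Delta>3$, then $a+(M-1)(b+c)\le\mathrm{ex}(S)$.*

(iii) *If $H$ is bipartite with classes $A,B$ and $|A|\le k\le|B|$, then $Z_{\rm LP}(k)\le\alpha-\Delta k$.*

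(iv) *If $k\ge|V(H)|/2$, then $Z_{\rm LP}(k)\le\alpha-\Delta|V(H)|/2$.*

**Proof.** Let $\beta_{ij}=(\alpha_j-w_jd(i,j))^+$. Then $\beta_{jj}=\alpha_j$, and the only other nonzero values are the following:

- $\beta_{ij}=1$ if $j$ is a midpoint or a leaf and $i$ is adjacent to it;
- $\beta_{ij}=1/2$ if $j$ has degree 2 in $H$ and $i$ is an adjacent midpoint.

We can write $\mathrm{ex}(S)=\sum_{i\in S}\sigma_i+\sum_j\tau_j$, where

$$\sigma_i=\Delta-\sum_j\beta_{ij},\qquad\tau_j=w_jd(j,S)+\sum_{i\in S}\beta_{ij}-\alpha_j.$$

We have $\sigma_i=0$ on $V(H)$. At a midpoint, $\sigma_i\ge1/2$ if $\Delta=3$, and $\sigma_i=2M-1$ otherwise. Also $\tau_j\ge0$, since a facility $i$ nearest to $j$ already has $w_jd(j,i)+\beta_{ij}\ge\alpha_j$.

Associate with each edge of $H$ its midpoint or its leaf $j$. Both ends $i$ of the edge have $\beta_{ij}\ge1$. If the edge is full, one of them differs from the nearest facility just used, so $\tau_j\ge1$.

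(i) Consider an empty edge such that $S$ has no midpoint on it or on an adjacent edge. Then $d(j,S)\ge3$ if $j$ is a midpoint, and $d(j,S)\ge4$ if $j$ is a leaf. In both cases $\tau_j\ge1$. If there are $b'$ such edges, then $b\le b'+5c$ and $\mathrm{ex}(S)\ge a+b'+c/2$. This gives (i).

(ii) Consider an empty edge with $j\notin S$. Then $d(j,S)\ge2$ if $j$ is a midpoint, and $d(j,S)\ge3$ if $j$ is a leaf. In both cases $\tau_j\ge M-1$. A midpoint $i\in S$ has $\sigma_i\ge2(M-1)$, which pays for the midpoint and, if necessary, for its edge.

(iii) For $S=A$ and $S=B$ every $\tau_j$ is zero, so both sets have excess 0. Take a convex combination of these two solutions.

(iv) Set $y=1/2$ on $V(H)$. Serve each midpoint from the ends of its edge, and each node of $H$ from itself and a neighbor in $H$. Node $j$ then pays $w_j=\alpha_j-\frac12\sum_{i\in V(H)}\beta_{ij}$. Sum over $j$, using $\sigma_i=0$ on $V(H)$. $\square$

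### 3.2. Trees of given pathwidth

We now show that Theorem 1 is sharp on trees. We choose $k$ so that about $\Delta$ edges must be full on every level of a regular tree, which wastes almost one facility per level.

**Theorem 3.** *For every $p\ge1$ there is an instance on a tree of pathwidth $p$ with $Z_{\rm IP}(k+p-1)>Z_{\rm LP}(k)$.*

**Proof.** Let $M=4p^2$, $\Delta=12p^2$ and $t=\Delta-7p$. Note that $t\ge5p$ and $pt=(p-1)\Delta+5p^2$. Let $H$ be the rooted tree with all leaves at depth $p$ and all other nodes of degree $\Delta$, and use the construction of Section 3.1.

Let $n_j$ be the number of nodes of $H$ at depth $j$. For $j<p$ each of them has $q_j$ children, where $q_0=\Delta$ and $q_j=\Delta-1$ for $j\ge1$. For $z=(z_0,\dots,z_p)$ put

$$g_j(z)=q_jz_j+z_{j+1}-n_{j+1},\qquad0\le j<p.$$

If $z$ counts the nodes of $S\cap V(H)$ by depth, then $g_j(z)$ is the number of full edges minus the number of empty edges between depths $j$ and $j+1$. For every $z$,

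$$\sum_{j<p}g_j(z)=\Delta\sum_{j\le p}z_j-(\Delta-1)z_p-|E(H)|.\tag{4}$$

*Choice of $k$.* Define $z^*_0=1$ and $z^*_{j+1}=q_j(n_j-z^*_j)+t$, so that $g_j(z^*)=t$. Since $1\le t\le q_j$, induction gives $1\le z_j^*\le n_j$. Let $m=\sum_jz_j^*$ and $k=m-p+1$. Let $B$ be the class of the bipartition of $H$ containing the leaves, and $A$ the other class. By (4),

$$
\begin{aligned}
\Delta|A|&=|E(H)|,\\
\Delta k&=|E(H)|+(\Delta-1)z_p^*+5p^2,\\
\Delta|B|&=|E(H)|+(\Delta-1)n_p.
\end{aligned}
$$

As $5p^2<\Delta$, we have $|A|\le k\le|B|$, and Lemma 5(iii) applies.

*The bound.* Suppose that $Z_{\rm IP}(m)\le Z_{\rm LP}(k)$. Adding facilities if necessary, we obtain a set $S$ of exactly $m$ nodes with $\mathrm{ex}(S)\le(p-1)\Delta$. By Lemma 5(ii), $a\le(p-1)\Delta$ and $b+c\le4p$. Let $z$ count $S\cap V(H)$ by depth, and let $u=z-z^*$. Then $\sum_ju_j=-c$, and (4) gives

$$(\Delta-1)u_p=pt-a+b-\Delta c.\tag{5}$$

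The right side lies between $-4p\Delta$ and $p(t+4)$, so $-5p\le u_p\le p$.

Suppose that $-5p\le u_{j+1}\le p$. Since $q_ju_j=g_j(z)-t-u_{j+1}$ and $-4p\le g_j(z)\le(p-1)\Delta$, we get

$$-q_j<-5p-t\le q_ju_j\le(p-1)\Delta-t+5p\le pq_j.$$

As $u_j$ is an integer, $0\le u_j\le p$. By downward induction this holds for all $j<p$, and therefore $u_p\le-c$. Now (5) gives $a+c\ge pt$. By Lemma 5(ii), $\mathrm{ex}(S)\ge pt>(p-1)\Delta$, a contradiction.

*Pathwidth.* List all nodes, including midpoints, in preorder. A listed node with an unlisted neighbor is the last listed node or one of its ancestors in $H$, and it is not a leaf. Since leaf edges have no midpoints, there are at most $p$ such nodes. So the pathwidth is at most $p$, and by Theorem 1 it equals $p$. $\square$

### 3.3. Binary trees

For a bound that applies to every tree we need an example of maximum degree 3. The argument resembles those used for the isoperimetric peak of complete trees (see [15]). We use the estimate

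$$\sum_{i\le t}\binom ni\le16^t\left(\frac{17}{16}\right)^n\le2^{4t+n/9}.\tag{6}$$

**Theorem 4.** *Let $s\ge0$ be an integer and $h=200s+4$. On a subdivision of the complete binary tree of height $h$ there is an instance with $k<2^{h+1}$ and*
$$Z_{\rm IP}(k+s)>(1+2^{-h-4})\,Z_{\rm LP}(k).$$

**Proof.** Apply Section 3.1 to this tree with $\Delta=3$. Let $B$ be the class containing the leaves, and $A$ the other class. In the subtree of a node of height $j$, the nodes of $B$ outnumber those of $A$ by $D_j=(2^{j+1}+(-1)^j)/3$. In particular $D_0=1$ and $|B|-|A|=D_h\ge2^{h-1}$.

Given $S$ and $v\in V(H)$, let $\phi(v)=1$ if $v\in B\cap S$ or $v\in A\setminus S$, and let $\phi(v)=0$ otherwise. Then $\phi$ changes exactly across the full and the empty edges, and

$$|S|=|A|+c+\phi(\text{root})D_h+\sum_{v\ne\text{root}}\bigl(\phi(v)-\phi(\text{parent of }v)\bigr)D_{\text{height of }v}.$$

If $\mathrm{ex}(S)\le3s$, then Lemma 5(i) shows that $|S|-|A|-\phi(\text{root})D_h$ is a sum of at most $36s$ terms from $\pm D_0,\dots,\pm D_{h-1}$. By (6), the number of possible sizes of such sets is at most

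$$2\binom{2h+36s}{36s}\le2\cdot2^{148s+2h/9}.$$

Suppose that $Z_{\rm IP}(k+s)\le\alpha-3k$ for all integers $k$ from $|A|$ to $|B|$. Then every size from $|A|+s$ to $|B|$ occurs with excess at most $3s$. Hence

$$2^{h-1}\le s+2\cdot2^{148s+2h/9}\le4\cdot2^{148s+2h/9}.$$

This says that $7h/9\le148s+3$, which is false.

So some such $k$ has $Z_{\rm IP}(k+s)>\alpha-3k\ge Z_{\rm LP}(k)$. The first two numbers are multiples of $1/2$, and $\alpha<5\cdot2^h$. The stated ratio follows. $\square$

**Remark.** By Theorems 2 and 4, the supremum of $Z_{\rm IP}(k+s)/Z_{\rm LP}(k)$ over instances on trees is $1+2^{-\Theta(s)}$ as $s\to\infty$.

### 3.4. Graphs with many cycles

A graph with feedback vertex number $f$ may have only $O(f/\log f)$ disjoint cycles [6]. To obtain a linear bound we use cubic graphs as well as disjoint cycles.

**Lemma 6.**

(i) *If $\nu\ge1$ and $4\nu/3\le k\le4\nu/3+1$, then $\nu$ disjoint 4-cycles with unit lengths and demands have surplus at least $\nu/3-1$.*

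(ii) *Every loopless cubic multigraph $Q$ with $N>0$ nodes has a subdivision carrying an instance of surplus at least $N/432-1/2$.*

**Proof.** (i) Setting $y=1/3$ everywhere gives $Z_{\rm LP}(k)\le8\nu/3$. A 4-cycle with $m\ge1$ facilities costs at least $6-2m$. The surplus $s$ therefore satisfies $6\nu-2(k+s)\le8\nu/3$, and (i) follows.

(ii) For $J\subseteq E(Q)$, let $H_J$ be obtained by subdividing each edge of $J$ once. Let $t_J$ be the least number of full or empty edges of $H_J$ over all $S\subseteq V(H_J)$, and let $t=\max_Jt_J$.

Suppose that an edge of $Q$ contains no full or empty edge of $H_J$. Then it belongs to $J$ exactly when its ends are both in $S$ or both outside $S$. So every $J$ is determined by a subset of $V(Q)$ and a set of at most $t$ exceptional edges. By (6), $2^{3N/2}\le2^N2^{4t+N/6}$, and thus $t\ge N/12$.

Apply Section 3.1, with $\Delta=3$, to a graph $H=H_J$ with $t_J=t$. By Lemma 5(i), every set has excess at least $N/144$. For $k=\lceil|V(H)|/2\rceil$, Lemma 5(iv) gives $Z_{\rm LP}(k)\le\alpha-3k+3/2$. The surplus $s$ therefore satisfies $3s+3/2\ge N/144$. $\square$

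**Theorem 5.** *Every connected graph satisfies $\mathrm{fvs}(G)\le441\,\xi(G)+225$.*

**Proof.** Let $\nu$ be the largest number of disjoint cycles in $G$. We begin as in the standard proof of the Erdős–Pósa theorem [5, Section 2.3]. Let $H$ be a maximal subgraph, possibly empty, with all degrees 2 or 3. Let $U$ be its set of nodes of degree 3.

By maximality, every cycle of $G$ meets $H$, and no two nodes of $V(H)\setminus U$ are joined by a path whose edges and inner nodes lie outside $H$. So a cycle of $G-U$ is a component of $H$ or meets $H$ in exactly one node. Let $Y$ be the set of nodes that arise in the second way, and choose one such cycle for each. These cycles are disjoint, since two that met would contain a forbidden path. They are also disjoint from the cycle components of $H$ that avoid $Y$. The set $U\cup Y$, together with one node of each such component, meets every cycle. Hence $\mathrm{fvs}(G)\le|U|+\nu$.

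Next, as long as $H$ has a cycle with at most one node of degree 3, delete this cycle. If it has such a node, also delete the path from it to the next node of degree 3, keeping that last node. Each step leaves all degrees equal to 2 or 3, and reduces the number of nodes of degree 3 by at most two. The deleted cycles are disjoint, so there are at most $\nu$ steps. What remains is a subdivision of a loopless cubic multigraph, possibly empty, with $N\ge|U|-2\nu$ nodes.

Thus $\mathrm{fvs}(G)\le N+3\nu$. By Lemmas 4 and 6, $N\le432\,\xi(G)+216$ and $\nu\le3\,\xi(G)+3$. $\square$

### 3.5. Arbitrary graphs

**Theorem 6.** *If $G$ is a path or a cycle, then $\xi(G)=0$. Every other connected graph satisfies*
$$\frac{\mathrm{fvs}(G)+\mathrm{pw}(G)}{1600}\le\xi(G)\le\mathrm{fvs}(G)+\mathrm{pw}(G)+2.$$

**Proof.** The first statement follows from [2, Theorem 4], Lemma 4 and the remark after it. For the rest, let $F$ be a minimum feedback vertex set.

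*Upper bound.* The set $F$ meets all cycles of any subdivision $G'$ of $G$. By Theorem 1, it suffices to check that $\mathrm{pw}(G')\le\mathrm{pw}(G)+2$. Take an optimal ordering of $G$. After each node $v$, insert the inner nodes of the paths from $v$ to its earlier neighbors, one path at a time and starting from $v$. Besides the nodes counted in $G$ just before $v$, only $v$ and the last inserted node can have a later neighbor.

*Lower bound.* The graph $G$ contains $K_{1,3}$. Give this star unit lengths and unit demands at its leaves only. Setting $y=1/2$ everywhere gives $Z_{\rm LP}(2)\le3/2<2=Z_{\rm IP}(2)$. So $\xi=\xi(G)\ge1$.

Root each tree of $G-F$ and give its nodes their Horton–Strahler ranks (see [9]). A node without children has rank 0. Any other node has the largest rank of its children, plus one if two children attain it. Let $\rho$ be the largest rank that occurs. By induction, $G-F$ contains a subdivided complete binary tree of height $\rho$. Theorem 4 and Lemma 4 then give $\rho\le200\xi+3$.

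List each tree in preorder, always visiting a child of largest rank last. A listed node with an unlisted neighbor is either the last listed node $v$, or a proper ancestor of $v$ whose last child is unlisted. On the path to $v$ the rank drops after each such ancestor. So $\mathrm{pw}(G-F)\le\rho+1$. Since $\mathrm{pw}(G)\le|F|+\mathrm{pw}(G-F)$, Theorem 5 yields

$$\mathrm{fvs}(G)+\mathrm{pw}(G)\le2(441\xi+225)+200\xi+4\le1600\,\xi.\qquad\square$$

### 3.6. Families of graphs

For a nonempty family $\mathcal G$ of connected graphs, let $\xi_k(\mathcal G)$ be the supremum of the surplus over instances with this $k$ on subdivisions of members of $\mathcal G$. We need two published results.

- Erdős and Pósa [6] proved that $\mathrm{fvs}(G)$ is bounded by a function of the largest number of disjoint cycles in $G$.
- Bousquet et al. [3] proved that for each $t$ there is a constant $c_t$ with the following property. In a graph with unit lengths and no $K_t$ minor, any family of balls with at most $\nu$ pairwise disjoint members is met by a set of at most $c_t\nu$ nodes.

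**Theorem 7.** *Exactly one of the following holds. The asymptotics are for $k\to\infty$, with constants that depend on $\mathcal G$.*

(a) *All members are paths or cycles, and $\xi_k(\mathcal G)=0$.*

(b) *Some member is neither, $\mathrm{fvs}$ and $\mathrm{pw}$ are bounded on $\mathcal G$, and $\xi_k(\mathcal G)=\Theta(1)$.*

(c) *$\mathrm{fvs}$ is bounded, $\mathrm{pw}$ is unbounded, and $\xi_k(\mathcal G)=\Theta(\log k)$.*

(d) *$\mathrm{fvs}$ is unbounded, some $K_t$ is a minor of no member, and $\xi_k(\mathcal G)=\Theta(k)$.*

(e) *Every $K_t$ is a minor of some member, and $\xi_k(\mathcal G)=\infty$ for all $k\ge2$.*

**Proof.** The five conditions on $\mathcal G$ are exclusive and exhaustive. Case (a) and the upper bound in (b) follow from Theorem 6. The upper bound in (c) follows from Theorem 2.

An example on a tree can be extended to any larger $k$, with the same surplus, by adding isolated nodes of unit demand. The resulting forest is a subgraph of a subdivision of the tree. The star $K_{1,3}$ thus gives the lower bound in (b). In (c), the forests $G-F$ have unbounded pathwidth. By the rank argument above they contain subdivisions of all complete binary trees. Theorem 4 then gives $\xi_k(\mathcal G)>s$ whenever $k\ge2^{200s+5}$.

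The lower bound in (d) follows from [6] and Lemma 6(i) with $\nu=\lfloor3k/4\rfloor$. Case (e) follows from (3) as $r\to\infty$. In each case Lemma 4 transfers the example to a subdivision of a member of $\mathcal G$.

It remains to prove the upper bound in (d). We may take $t\ge4$, so that subdividing creates no $K_t$ minor. By continuity and scaling we may assume that the lengths are positive integers. Subdivide into unit edges, giving the new nodes no demand. This does not increase $Z_{\rm LP}$. It leaves $Z_{\rm IP}$ unchanged, since the cost of the demand assigned to a facility is concave in its position along an original edge (Hakimi [8]). Now round an optimal $\bar y$ as follows.

- At most $2k$ balls of $\bar y$-mass at least $1/2$ are pairwise disjoint. Open at most $2c_tk$ nodes that meet all such balls.
- Draw $2k$ further nodes independently, with probabilities proportional to $\bar y$, and open them.

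A ball of mass $\mu<1/2$ is missed with probability at most $(1-\mu/k)^{2k}\le e^{-2\mu}\le1-\mu$. So (1) holds, and some set of at most $(2c_t+2)k$ facilities costs no more than $Z_{\rm LP}(k)$. $\square$
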